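# A dimension–roughness law for recommendation diversity under rough Gaussian tastes

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who consumes only $k$ of $n$ recommended items is often best served by a diverse set. Peng, Raghavan, Pierson, Kleinberg and Garg computed the optimal diversity when items fall into disjoint types and have conditionally i.i.d. values. In their model it is governed by the tail of the value distribution. We determine the optimal diversity when items lie in an embedding space and nearby items have correlated values.

In our model, items are points of a $d$-dimensional sphere. An item's value is an increasing function, subject to regularity and moment conditions, of a smooth random score plus a scaled Matérn-type Gaussian field of smoothness $\nu\in(0,2)$, $\nu\neq1$. For fixed $d$ and any $k=o(n)$, optimal recommendations converge to a density proportional to $(ps)^{d/(d+\nu)}$. Here $p$ is the density of the user's favorite item and $s$ is the user's sensitivity there. The exponent is always below one, and it depends neither on $k$ nor on the tail of the values. We also obtain the leading term of the optimal loss. The proof shows that these fields, viewed from their maximum, have a universal scaling limit in every dimension.

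## 1 Introduction

Recommender systems commonly treat diversity as a goal that competes with accuracy. Peng et al. [1] showed that diversity can instead follow from utility maximization: if a user consumes only the best few recommendations, further items of one type have diminishing returns. With i.i.d. values, a type preferred with probability $p_t$ receives a share proportional to $p_t^\gamma$. The exponent can be any nonnegative number, depending on the tail of the value distribution.

Independence leaves out the most familiar reason to diversify, which is that similar items are redundant. A user who dislikes a film will probably dislike its sequel. Practical systems express similarity through embeddings, and [1] names embedding models as a direction for further work. How much diversity is optimal when similar items have similar values?

We answer this question, as $n\to\infty$, for tastes built from a rough Gaussian field on a $d$-dimensional sphere. We assume smoothness $\nu\in(0,2)$ with $\nu\ne1$.

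- **Geometry sets the exponent.** A power law holds with $\gamma=d/(d+\nu)$, for bounded, exponential and Pareto values alike.
- **Mild consumption constraints suffice.** The limit is the same for $k=1$ and for every $k=o(n)$.
- **Calibration is not diverse enough.** In the additive model, recommending in proportion to the density $p$ of the user's favorite item loses a constant factor, unless $p$ is uniform where it is positive.

### 1.1 Model

Items are points of the unit sphere $\mathbb S\subset\mathbb R^{d+1}$, with $d\ge1$. The value of item $v$ is
$$U(v)=\Psi(V(v)),\qquad V(v)=m(v)+\sigma(v)Z(v).$$
The user's **profile** $(m,\sigma,\Psi)$ is random and independent of the **taste field** $Z$. The recommender knows their laws but not their realizations. We assume the following throughout.

**(A1)** $Z$ is a centered, stationary, isotropic Gaussian field on $\mathbb R^{d+1}$ with covariance $K(x-y)$ and smoothness $\nu\in(0,2)\setminus\{1\}$, in the following sense.

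- Its spectral density $f$ is positive and continuous, and $|\omega|^{d+1+2\nu}f(\omega)\to c_0\in(0,\infty)$ as $|\omega|\to\infty$.
- $K$ is smooth off the origin and $K(x)=1-\frac{c_1}{2}|x|^2-\kappa(x)$, where $c_1=0$ if $\nu<1$. For every multi-index $\alpha$, we have $|\partial^\alpha\kappa(x)|\le C_\alpha|x|^{2\nu-|\alpha|}$ on $0<|x|\le1$.

**(A2)** $m$ and $\sigma>0$ are $C^\infty$ on $\mathbb S$. The norms $\|m\|_{C^2}$, $\|\sigma\|_{C^2}$ and $\|1/\sigma\|_\infty$ are bounded by a deterministic constant.

**(A3)** $\Psi$ is $C^1$ with $\Psi'>0$. Also $\mathbb E\sup|U|<\infty$, and $\mathbb E\sup_{y\le\max V}\Psi'(y)^q<\infty$ for some $q>1$.

Matérn kernels with these values of $\nu$, including the standard choices $1/2$ and $3/2$, satisfy (A1). Their spectral density is a multiple of $(c+|\omega|^2)^{-\nu-(d+1)/2}$, and $K(x)=P_1(|x|^2)+|x|^{2\nu}P_2(|x|^2)$ with $P_1,P_2$ entire.

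Assumption (A2) allows $m(v)$ to be any smooth function of $\langle u,v\rangle$, where the user embedding $u\in\mathbb S$ has an arbitrary law. For $\sigma\le1$, the Borell–TIS inequality gives (A3) for the increasing maps that turn a standard normal variable into a uniform, exponential or finite-mean Pareto variable.

A set of recommendations $S$ consists of $n$ points. We allow repeats, which by continuity does not change the supremum of the objective. The **loss** of $S$ is
$$L_k(S)=\mathbb E\Big[\max_{\mathbb S}U-\text{(average of the $k$ largest values of $U$ on $S$)}\Big].$$
Let $S_{n,k}$ be a minimizer, which exists by compactness. Equivalently, $S_{n,k}$ maximizes the top-$k$ objective of [1].

We will show that the user's **favorite item** $\tau=\arg\max U$ is unique and has a density $p$. Define the **sensitivity** and the **weight** by
$$s(v)=\mathbb E[\sigma(\tau)\Psi'(V(\tau))\mid\tau=v],\qquad w=ps.$$
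The model is **additive** if $\Psi$ is the identity and $\sigma$ is a deterministic constant. In that case $s$ is constant.

| Setting | With consumption constraints | Without ($k=n$) |
|---|---|---|
| Disjoint types, i.i.d. values [1] | Shares $\propto p_t^\gamma$, with $\gamma$ set by the tail | Most likely type only |
| Embedding model (Theorem 1) | Density $\propto (ps)^{d/(d+\nu)}$ | Maximizers of $\mathbb EU$ only |
| Additive model (Corollary 1) | Density $\propto p^{d/(d+\nu)}$ | Maximizers of $\mathbb Em$ only |
| Disjoint types sharing one law of correlated values (Corollary 2) | Shares $\propto p_t^{d/(d+\nu)}$ | Most likely type only |

**Discussion and limitations.** Our results keep $d$ fixed and need $(k/n)^{1/d}$ to be small. They are therefore most informative when the effective dimension is low. We also assume that every point of the sphere is available as an item.

### 1.2 An illustrative example: Romance and action with correlated values

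Following Steck [2], suppose a user wants romance with probability $0.7$ and action with probability $0.3$, and watches one film. With i.i.d. values, [1] gives a limiting romance share of about $60\%$ for uniform values, $70\%$ for exponential values and $84\%$ for Pareto(2) values.

Now keep each of these marginal distributions, but let each genre be a sphere of dimension $3$, with values coming from a Matérn-$3/2$ field. Corollary 2 gives $\gamma=2/3$. The romance share is about $64\%$ in all three cases.

### 1.3 Intuition for the main result

Suppose the recommendations have density $a$. Near the favorite item $\tau$, a ball containing $k$ of them has radius about $(k/(na(\tau)))^{1/d}$. If value falls by about $s(\tau)r^\nu$ at distance $r$ from $\tau$, the loss is proportional to $\int psa^{-\nu/d}$. This integral is minimized by $a\propto(ps)^{d/(d+\nu)}$.

The difficulty is that the field itself selects $\tau$. Seen from $\tau$, the field is conditioned to lie below its value there at every scale. We must show that this conditioning preserves the order $r^\nu$. We must also show that the local shape of the peak forgets its location and the user's profile, apart from a scalar factor.

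### 1.4 Related work

**Recommendations.** Besides their discrete model, Peng et al. [1] study binary, conditionally independent values on a sphere. There the uniform measure optimizes an exponential rate in a continuous relaxation. Dong, Jhunjhunwala and Kanoria [3] compare posterior sampling with tilted sampling for inner-product utilities as $d\to\infty$. Neither model has a correlated rough component.

**Quantization and non-adaptive search.** If the loss were a power $|v-\tau|^\nu$ of distance and $k=1$, our law would be Zador's theorem [4, 5]. We borrow its decomposition into cubes. Here the loss is a random field, and the nearest recommendation need not be the best one.

The closest earlier results are one-dimensional. Al-Mharmah and Calvin [6] found that Beta$(2/3,2/3)$, the $2/3$ power of the arcsine density, is the asymptotically best i.i.d. sampling law for optimizing Brownian motion. This agrees with our exponent at $d=1$, $\nu=1/2$. Calvin and Glynn [7] treat diffusions. We optimize over all sets, in every dimension, without a Markov property.

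**Processes seen from their maximum.** Scaling limits at the maximum are known for Brownian motion [8] and for Lévy processes [9]. Mönch [10] obtained one for fractional Brownian motion on the line with Hurst index below $1/2$. He conditions on the maximizer over a grid, as we do, and then uses total positivity.

Theorem 2 is a counterpart for Matérn-type fields in all dimensions, including differentiable ones. We replace total positivity by a weighted contraction. This combines the synchronous Langevin coupling used by Funaki and Spohn [11] with exponential weights in the style of Combes and Thomas [12], applied here across scales. Moving a barrier by a Cameron–Martin shift is a standard device in persistence problems [13].

## 2 Evaluating diversity

The **representation** of $S$ is the probability measure $\pi_S=\frac1n\sum_{v\in S}\delta_v$. The following is the continuous form of the definition in [1].

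**Definition 1.** A sequence of sets $S_n$ is **$\gamma$-homogeneous** if $\pi_{S_n}$ converges weakly to the measure with density $p^\gamma/\int p^\gamma$.

The case $\gamma=1$ is calibration: each region receives a share equal to the probability that it contains the favorite item. A smaller $\gamma$ means more diversity.

## 3 Main results

### 3.1 Optimal diversity

**Theorem 1.** *Assume (A1)–(A3) and put $\gamma=d/(d+\nu)$. There are constants $Q_k$, depending only on $k,d,\nu,c_0$ and bounded away from $0$ and $\infty$ uniformly in $k$, with the following properties. Let $n\to\infty$ with $k=k(n)=o(n)$.*

*(i) **[Optimal loss]***
$$L_k(S_{n,k})=(1+o(1))\,Q_k\Big(\int w^\gamma\Big)^{1/\gamma}\Big(\frac kn\Big)^{\nu/d}.$$

*(ii) **[Optimal diversity]** The representation of $S_{n,k}$ converges weakly to the density $w^\gamma/\int w^\gamma$. The same holds for any sets $S_n$ with $L_k(S_n)/L_k(S_{n,k})\to1$.*

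*(iii) **[Other allocations]** Suppose $\pi_{S_n}$ converges weakly to a measure whose absolutely continuous part has density $a$. Then*
$$\liminf_{n\to\infty}\frac{L_k(S_n)}{Q_k(k/n)^{\nu/d}}\ge\int_{w>0}w\,a^{-\nu/d}.$$

*In contrast, $S_{n,n}$ contains only maximizers of $v\mapsto\mathbb EU(v)$.*

The factor $s$ is a continuous form of the milk and ice cream effect described in [1]. Of two equally popular regions, the one whose users are more particular receives more recommendations.

**Corollary 1.** *In the additive model with $k=o(n)$, the sets $S_{n,k}$ are $\frac d{d+\nu}$-homogeneous. Every calibrated sequence satisfies*
$$\liminf_{n\to\infty}\frac{L_k(S_n)}{L_k(S_{n,k})}\ge\frac{\int_{p>0}p^{1-\nu/d}}{(\int p^\gamma)^{1/\gamma}}.$$
*The right side exceeds $1$ unless $p$ is almost everywhere constant on $\{p>0\}$.*

**Corollary 2.** *Consider finitely many types. Type $t$ is a sphere of dimension $d_t$ carrying nonnegative values that satisfy (A1)–(A3) with smoothness $\nu_t$. The user prefers type $t$ with probability $p_t>0$, and then all other types have value zero. Fix $k$ and let $n\to\infty$.*

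*(i) If all types have the same law of values, the optimal shares converge to a limit proportional to $p_t^{d/(d+\nu)}$.*

*(ii) In general, the types that maximize $d_t/\nu_t$ together receive a share tending to $1$, however unpopular they are.*

When $k$ grows, a simple procedure is nearly optimal.

**Proposition 1.** *Assume (A1)–(A3). Let $k\to\infty$ with $k=o(n)$, and fix $\delta\in(0,1)$. Draw $\lfloor(1-\delta)n\rfloor$ items independently from the density $w^\gamma/\int w^\gamma$. The remaining items can be chosen, depending only on $d,n,k,\delta$, so that the expected loss is at most $((1-\delta)^{-\nu/d}+o(1))L_k(S_{n,k})$.*

### 3.2 The shape of a user's peak

Write $\Delta=U(\tau)-U$. Let $\phi:\mathbb R^d\to\mathbb S$ be inverse stereographic projection. Its differential at $y$ is $\jmath(y)=2/(1+|y|^2)$ times an isometry. Put
$$T=\phi^{-1}(\tau),\qquad\Lambda=\sigma(\tau)\Psi'(V(\tau))\,\jmath(T)^\nu.$$

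**Theorem 2.** *Assume (A1)–(A3). There is a continuous random field $D\ge0$ on $\mathbb R^d$ whose law depends only on $d,\nu,c_0$. It satisfies $D(c\,\cdot)\overset{\rm law}=c^\nu D$ for all $c>0$, and the following hold.*

*(i) The maximizer $\tau$ is almost surely unique and has a density.*

*(ii) For some $q'>1$ and all $r>0$,*
$$\Big\|\sup_{|v-\tau|\le r}\Delta(v)\Big\|_{L^{q'}}\le Cr^\nu,\qquad\mathbb E\sup_{|x|\le r}D(x)\le Cr^\nu.$$

*(iii) For all $r,t>0$,*
$$\Pr\Big[\inf_{|v-\tau|\ge r}(V(\tau)-V(v))\le t\Big]\le Ctr^{-\nu},\qquad\Pr\Big[\inf_{|x|\ge r}D(x)\le t\Big]\le Ctr^{-\nu}.$$

*(iv) Fix $R>0$. For each $r>0$, the triple $(U,T,\Lambda)$ can be coupled with a copy of $D$ independent of $(T,\Lambda)$ so that, as $r\to0$,*
$$\sup_{|x|\le R}\left|\frac{\Delta(\phi(T+rx))}{\Lambda r^\nu}-D(x)\right|\to0\quad\text{in probability.}$$

## 4 Sketch of proofs

Condition on the location of the maximum over a fine net and on the value of $Z$ there. When $\nu>1$, condition also on its gradient. What remains is a Gaussian field $Y$, pinned at the origin and conditioned to stay above an obstacle.

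Our central lemma says that changing the obstacle at scale $2^{-j}$ affects the conditioned field at scale $2^{-i}$ by an amount exponentially small in $|i-j|$. This holds uniformly over nets and obstacles.

To study scale $r$, we may therefore move the obstacle out of the way at all scales far from $r$. The modified conditioning event has probability bounded away from zero, so ordinary weak convergence applies to it. This gives Theorem 2.

The independence in Theorem 2(iv) then writes the loss as the integral of $w$ against a local, translation-invariant functional of the recommendations. The constant $Q_k$ is the infimum of that functional over stationary point processes. Self-similarity and Hölder's inequality give Theorem 1. Full proofs are in the appendix.

## 5 Conclusion

Consumption constraints continue to produce power-law diversity when values are correlated across an embedding space. For the rough Gaussian tastes studied here, the exponent is $d/(d+\nu)$. It is determined by how many ways items can differ and by how quickly taste changes between neighboring items.

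**Limitations and future work.** We give no rates of convergence, and $Q_k$ is defined variationally. We do not cover $\nu=1$, where our estimate on the interaction between scales loses its exponential decay. Nor do we cover $\nu\ge2$, where curvature at the peak should enter the weight.

## A Proofs

Constants $C,c>0$ may depend on the model. They do not depend on $n$, $k$, the scale, the net or the obstacle.

We use the Cameron–Martin theorem: adding an element $u$ of its reproducing kernel Hilbert space to a Gaussian field $X$ gives an equivalent law. With Fubini's theorem, this yields a **shift principle**. If $\{c\in\mathbb R:X+cu\in E\}$ is almost surely Lebesgue-null, then $\Pr[X\in E]=0$.

### A.1 The pinned field

Put
$$\ell=\lfloor\nu\rfloor,\quad\bar\nu=\nu+\tfrac{d+1}2,\quad\beta=\min(2\nu-\ell,\ \ell+1),\quad\epsilon=\beta-\nu\in(0,\nu-\ell].$$
The *jet* of a function at a point is its value, together with its gradient if $\ell=1$. Terms multiplied by $\ell$ are absent when $\ell=0$. Let $J_z$ be the jet of $Z$ at $z$. By (A1), for $|x|\le4$,
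$$\begin{aligned}\mathbb E[Z(z+x)\mid J_z]&=K(x)Z(z)-\ell c_1^{-1}\nabla K(x)\cdot\nabla Z(z)\\&=Z(z)+\ell\,\nabla Z(z)\cdot x+O(|J_z||x|^\beta).\end{aligned}\tag{1}$$

The **pinned field** is $Y(x)=\mathbb E[Z(x)\mid J_0]-Z(x)$. Let $\Gamma$ be its covariance. For finitely supported signed measures $g,g'$ on $\mathbb B=\{0<|x|\le2\}$, write $g(u)=\int u\,dg$ and
$$\langle g,g'\rangle=\operatorname{Cov}(g(Y),g'(Y)),\qquad\|g\|^2=\langle g,g\rangle,\qquad\Gamma g(x)=g(\Gamma(x,\cdot)).$$

Since $f(\omega)\asymp(1+|\omega|)^{-2\bar\nu}$, the reproducing kernel space $\mathcal H$ of $Z$ is the Sobolev space $H^{\bar\nu}(\mathbb R^{d+1})$ with an equivalent norm. The reproducing kernel space of $Y$ is the subspace $\mathcal H_0$ of functions with zero jet at $0$. Thus $\|g\|$ is the norm of $g$ as a functional on $\mathcal H_0$. Testing against bump functions shows that the restriction $\Gamma_G$ to any finite $G\subset\mathbb B$ is invertible.

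Fix a smooth $\chi\ge0$ supported in $\{1\le|x|\le4\}$ such that the functions $\chi_j=\chi(2^j\cdot)$, $j\in\mathbb Z$, sum to $1$ off the origin. Then $\chi_j$ is supported in $A_j=\{2^{-j}\le|x|\le2^{2-j}\}$, and $\sum_{j\ge0}\chi_j=1$ on $\mathbb B$. Scale indices are nonnegative unless stated otherwise. For $\psi$ smooth off the origin, define its size at scale $j$ by
$$[\psi]_j=2^{j\nu}\max_{|\alpha|\le\lceil\bar\nu\rceil}\ \sup_{2^{-j-1}\le|x|\le2^{3-j}}|x|^{|\alpha|}|\partial^\alpha\psi(x)|.$$

**Lemma A.1.**

*(a) If $g$ is supported in $A_j$, then $|g(\psi)|\le C[\psi]_j\|g\|$.*

*(b) If $g$ and $g'$ are supported in $A_j$ and $A_l$, then $|\langle g,g'\rangle|\le C2^{-\epsilon|j-l|}\|g\|\|g'\|$.*

*(c) For every $g$, we have $\sum_j\|\chi_jg\|^2\le C\|g\|^2$.*

*(d) For $r\le4$, we have $\|\sup_{|x|\le r}|Y(x)|\|_{L^2}\le Cr^\nu$. As $r\to0$, the field $r^{-\nu}Y(r\,\cdot)$ converges in law, locally uniformly, to the $\nu$-self-similar centered Gaussian field $W$ with covariance*
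$$c_0\int e_x(\omega)\overline{e_y(\omega)}\,|\omega|^{-2\bar\nu}d\omega,\qquad e_x(\omega)=e^{i\omega\cdot x}-1-\ell\,i\omega\cdot x.$$
*The reproducing kernel space of $W$ contains $C_c^\infty(\mathbb R^{d+1}\setminus\{0\})$.*

*Proof.* Let $\|u\|_*^2=\int|\omega|^{2\bar\nu}|\hat u|^2$. This norm is invariant under $u\mapsto r^{-\nu}u(r\,\cdot)$. It is equivalent to $\|u\|_{\mathcal H}$ for functions supported in a fixed ball.

(a) Multiply $\psi$ by a dilate of a fixed cutoff that equals $1$ on $A_j$ and is supported in the annulus defining $[\psi]_j$. By scale invariance, the product has $\mathcal H_0$-norm at most $C[\psi]_j$.

(b) By Cauchy–Schwarz and symmetry, we may assume $j\ge l+5$. On the region $0<|x|\le|y|/2\le4$, say that a function *has order* $B(x,y)$ if every derivative $\partial_x^\alpha\partial_y^{\alpha'}$ of it is $O(B|x|^{-|\alpha|}|y|^{-|\alpha'|})$.

If $\ell=0$, then
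$$\Gamma(x,y)=K(x-y)-K(x)K(y)=[\kappa(y)-\kappa(y-x)]+\kappa(x)K(y).$$
The two terms have orders $|x||y|^{2\nu-1}$ and $|x|^{2\nu}$.

If $\ell=1$, then $\Gamma(x,y)=K(x-y)-K(x)K(y)-c_1^{-1}\nabla K(x)\cdot\nabla K(y)$. The terms $c_1x\cdot y$ cancel, leaving
$$\begin{aligned}\Gamma(x,y)={}&[\kappa(y)-x\cdot\nabla\kappa(y)-\kappa(y-x)]-(1-K(x))(1-K(y))\\&+\kappa(x)-y\cdot\nabla\kappa(x)-c_1^{-1}\nabla\kappa(x)\cdot\nabla\kappa(y).\end{aligned}$$
The first line has order $|x|^2|y|^{2\nu-2}$ and the second has order $|x|^{2\nu-1}|y|$.

In both cases $\Gamma$ has order $|x|^\beta|y|^{2\nu-\beta}$. Applying (a) in $y$ gives $[\Gamma g']_j\le C2^{-\epsilon(j-l)}\|g'\|$. Applying (a) in $x$ proves (b).

(c) We first claim that every $u\in\mathcal H_0$ satisfies
$$\|\chi_ju\|_*+2^{j\nu}\|\chi_ju\|_\infty\le C\|u\|_*.\tag{2}$$
By scaling, take $j=0$ and $\|u\|_*=1$. Split $u$ into the frequencies $|\omega|>1$ and $|\omega|\le1$. The high part is bounded in $H^{\bar\nu}$, so its jet at $0$ is bounded, because $\nu>\ell$. The low part has the opposite jet. Its derivatives of each order at least $\ell+1$ are bounded by Cauchy–Schwarz, because $\ell+1>\nu$. Hence the low part is bounded in $C^{\lceil\bar\nu\rceil}$ on $A_0$. So $\chi u$ is bounded in $H^{\bar\nu}$, which proves (2).

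Off the origin, the Fourier transform of $|\omega|^{2\bar\nu}$ is a multiple, possibly zero, of $|x|^{-2(d+1+\nu)}$. For $u_j,u_l\in\mathcal H_0$ with $j\ge l+3$, the supremum bound in (2) therefore gives
$$|\langle\chi_ju_j,\chi_lu_l\rangle_*|\le C2^{-(j-l)(d+1+\nu)}\|u_j\|_*\|u_l\|_*.$$
Using (2) for the pairs with $|j-l|\le2$, we obtain $\|\sum\chi_ju_j\|_{\mathcal H}^2\le C\sum\|u_j\|_{\mathcal H}^2$ for finite sums. Now take $u_j=\Gamma(\chi_jg)$, whose norm is $\|\chi_jg\|$. Then
$$\sum_j\|\chi_jg\|^2=g\Big(\sum_j\chi_ju_j\Big)\le C\|g\|\Big(\sum_j\|\chi_jg\|^2\Big)^{1/2}.$$

(d) By (1) and $\beta>\nu$, we may replace $Y(x)$ by $Z(0)+\ell\nabla Z(0)\cdot x-Z(x)$. After rescaling, this field has covariance $\int e_x\overline{e_y}f_r$, where $f_r(\omega)=r^{-2\bar\nu}f(\omega/r)$. We have $f_r\le C|\omega|^{-2\bar\nu}$ and $f_r\to c_0|\omega|^{-2\bar\nu}$. Since $\ell<\nu<\ell+1$,
$$\int|e_x-e_y|^2|\omega|^{-2\bar\nu}d\omega\le C_R|x-y|^{2\min(\nu,1)}\qquad(|x|,|y|\le R).$$
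Dominated convergence gives convergence of the covariances. Kolmogorov's criterion gives tightness and the moment bound.

Finally, a test function $u$ that vanishes near $0$ is a constant multiple of $\int e_x\hat u$, and $\|u\|_*<\infty$. So $u$ lies in the reproducing kernel space of $W$. ∎

### A.2 A central lemma

For a finite set $G\subset\mathbb B$ and a function $b:G\to\mathbb R$, let $Y^b$ denote the field $Y$ conditioned on $Y+b\ge0$ on $G$.

**Lemma A.2.** *For every sufficiently small $\eta\in(0,\epsilon/2]$ there is a constant $C$ with the following property. For any $G$, any $b$, and any $\psi$ smooth off the origin, there is a coupling in which $Y^{b+\psi}-Y^b=\Gamma g$ for a random signed measure $g$ on $G$. In this coupling, for every $i$,*
$$\Big\|\ \|\chi_ig\|+2^{i\nu}\sup_{A_i\cap\mathbb B}|\Gamma g|\ \Big\|_{L^2}\le C\sum_j2^{-\eta|i-j|}[\psi]_j.\tag{3}$$

*Proof.* Fix $i$. Put $\xi_j=2^{-\eta|i-j|}$ and $\xi=\sum_j\xi_j^2\chi_j$. For a measure $g$, write $g_j=\chi_jg$ and $N(g)^2=\sum_j\xi_j^2\|g_j\|^2$.

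*Step 1: a weighted positivity estimate.* We show that
$$\langle\xi g,g\rangle\ge cN(g)^2.\tag{4}$$
Let $\tilde g=\sum_j\xi_jg_j$. We have $|\xi_j^2-\xi_j\xi_l|\le\xi_j\xi_l(2^{\eta|j-l|}-1)$ and $\sum_{a\in\mathbb Z}(2^{\eta|a|}-1)2^{-\epsilon|a|}\le C\eta$. Lemma A.1(b) therefore gives
$$\langle\xi g,g\rangle=\sum_{j,l}\xi_j^2\langle g_j,g_l\rangle\ge\|\tilde g\|^2-C\eta N(g)^2.$$
Next,
$$\chi_j\tilde g=\xi_jg_j+\sum_{l=j\pm1}(\xi_l-\xi_j)\chi_jg_l.$$
Applying Lemma A.1(c) to $\tilde g$ and to each $g_l$ yields $N(g)\le C\|\tilde g\|+C\eta N(g)$. The constants in this step do not depend on $\eta$, so (4) holds when $\eta$ is small.

*Step 2: the coupling.* For $H>0$, let $P(y)=H\min(y,0)^2$. Consider the following diffusions in $\mathbb R^G$, driven by the same Brownian motion, with $P'$ applied coordinatewise:
$$\begin{aligned}dX&=-[\Gamma_G^{-1}(X-b)+P'(X)]\,dt+\sqrt2\,dB,\\ dX'&=-[\Gamma_G^{-1}(X'-b-\psi)+P'(X')]\,dt+\sqrt2\,dB.\end{aligned}$$
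Start each in its stationary law, independently of $B$. These laws are the laws of $Y+b$ and $Y+b+\psi$ on $G$, reweighted by the factor $e^{-P}$ in each coordinate.

Define $g$ by $X'-X=\psi+\Gamma_Gg$. Then
$$\frac d{dt}(X'-X)=-g-(P'(X')-P'(X)).$$
Since $P'$ is nondecreasing and $\xi\ge0$,
$$\frac d{dt}\,\frac12\sum_{x\in G}\xi(x)(X'_x-X_x)^2\le-\langle\xi g,g\rangle-(\xi g)(\psi)\le-\frac c2N(g)^2+C\sum_j\xi_j^2[\psi]_j^2.$$
The last step uses (4), Lemma A.1(a) and Young's inequality.

Take expectations and average over $t\in[0,t_0]$. The time-averaged law of $(X,X')$ is a coupling of the two stationary laws. Under it,
$$\mathbb EN(g)^2\le C\sum_j\xi_j^2[\psi]_j^2+O(1/t_0).$$
This coupling does not depend on $i$.

Take subsequential weak limits, first as $t_0\to\infty$ and then as $H\to\infty$. The marginals converge to the conditioned laws. By Fatou's lemma, the bound holds in the limit for every $i$, without the last term.

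Extend the coupling off $G$ by using the same independent copy of $Y-\mathbb E[Y\mid Y|_G]$ for both fields. Their difference is then $\Gamma g$ everywhere.

*Step 3: pointwise bounds.* Clearly $\|\chi_ig\|\le N(g)$. For $x\in A_i\cap\mathbb B$, parts (b) and (d) of Lemma A.1 give
$$|\Gamma g(x)|=|\langle\delta_x,g\rangle|\le C2^{-i\nu}\sum_j2^{-\epsilon|i-j|}\|g_j\|\le C2^{-i\nu}N(g).$$
This proves (3). ∎

### A.3 The field above an obstacle

Fix $\eta$ as in Lemma A.2 and put $\theta=\eta/2$. For $0<r\le2$, define
$$\Omega_r(x)=|x|^\nu\big((|x|/r)^\theta+(|x|/r)^{-\theta}\big),\qquad|b|_r=\max_G|b|/\Omega_r.$$
Let $i$ be the index with $2^{-i}<r\le2^{1-i}$. Then $[\Omega_r]_j\le C2^{\theta|i-j|}$.

Summing Lemma A.1(d) over annuli gives, for $H\ge0$,
$$\mathbb E\sup\big\{|Y(x)|/\Omega_r(x):x\in\mathbb B,\ |\log_2(|x|/r)|\ge H\big\}\le C2^{-\theta H}.\tag{5}$$
By self-similarity, the same bound holds for $W/\Omega_1$ on $\mathbb R^{d+1}\setminus\{0\}$.

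Suppose now that $[\psi]_j\le B\,2^{\theta|i-j|}\mathbf 1\{|i-j|\ge H\}$ for all $j$. The right side of (3) at index $l$ is then at most $CB2^{-\theta H}2^{\eta|l-i|}$. Since $\eta<\nu$, summing over annuli gives, whenever $Rr\le2$,
$$\Big\|\sup_{|x|\le Rr}|Y^{b+\psi}-Y^b|\Big\|_{L^2}\le C_RB\,2^{-\theta H}r^\nu.\tag{6}$$

**Lemma A.3.** *For $0<r\le2$ and $t>0$:*

*(a) $\|\sup_{|x|\le r}|Y^b|\|_{L^2}\le C(1+|b|_r)r^\nu$.*

*(b) The probability that $Y^b+b<tr^\nu$ at some $x\in G$ with $r/4\le|x|\le r$ is at most $C(1+|b|_r)t$.*

*Proof.* Take $\psi=(C_1+|b|_r)\Omega_r$. For a large constant $C_1$, (5) shows that the event defining $Y^{b+\psi}$ has probability at least $1/2$. Part (a) then follows from Lemma A.1(d) and from (6) with $H=0$.

For (b), we may assume $t\le1$. The function $u=r^\nu\sum_{l=i}^{i+3}\chi_l$ is nonnegative, equals $r^\nu$ on the annulus in question, and has $\|u\|_{\mathcal H}\le C$. The measure $e=\Gamma_G^{-1}u$ on $G$ satisfies $\|e\|^2=e(u)\le C\|e\|$, so $\|e\|\le C$. The Gaussian change of measure and Jensen's inequality give
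$$\Pr[Y^b+b\ge tu\text{ on }G]=\mathbb E\exp\big(-te(Y^b)-\tfrac12t^2\|e\|^2\big)\ge\exp\big(-t\,\mathbb Ee(Y^b)-Ct^2\big).$$

In the coupling of Lemma A.2, we have $e(Y^b)=e(Y^{b+\psi})-g(u)$. The first term has mean absolute value at most $2\|e\|$. Lemma A.1(a), applied to the constant function $r^\nu$, gives $|g(u)|\le C\sum_{l=i}^{i+3}\|\chi_lg\|$. By (3), this has mean at most $C(1+|b|_r)$. Part (b) follows. ∎

Identify $\mathbb R^d$ with a hyperplane in $\mathbb R^{d+1}$. Call a sequence $(r_n,G_n,b_n)$ **admissible** if $r_n\to0$, $|b_n|_{r_n}\to0$ and $G_n/r_n\to\mathbb R^d$. The last condition means that every point of $\mathbb R^d$ is a limit of points of $G_n/r_n$, and that no other point is a subsequential limit. Fine lattices in the hyperplane, with $b_n=0$, give an example.

**Lemma A.4.** *There is a continuous field $D$ on $\mathbb R^{d+1}$, with law depending only on $d,\nu,c_0$, such that $r_n^{-\nu}Y^{b_n}(r_n\cdot)$ converges in law to $D$, locally uniformly, for every admissible sequence.*

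*Proof.* Fix a large integer $H$. Put
$$\zeta_H=\sum_{j\in\mathbb Z,\ |j|>H}\chi_j,\qquad\psi_n=\zeta_H(\cdot/r_n)\,\Omega_{r_n}.$$
Define
$$I_n=\min_{G_n}\frac{Y+b_n+\psi_n}{\Omega_{r_n}},\qquad I=\inf_{\mathbb R^d\setminus\{0\}}\Big(\frac W{\Omega_1}+\zeta_H\Big).$$

We claim that $(r_n^{-\nu}Y(r_n\cdot),I_n\wedge\frac12)$ converges in law to $(W,I\wedge\frac12)$. If both infima are restricted to a rescaled annulus $2^{-H'}\le|x|\le2^{H'}$, this follows from Lemma A.1(d) and admissibility. For $H'>H+2$ and large $n$, (5) shows that all omitted values exceed $1/2$, except with probability $O(2^{-\theta H'})$. Letting $H'\to\infty$ proves the claim.

By (5), the function $W/\Omega_1+\zeta_H$ almost surely tends to $1$ at zero and at infinity. We draw two conclusions.

- **$\Pr[I=0]=0$.** If $I=0$, then the minimum over some annulus with integer $H'$ is zero. This has probability zero by the shift principle, applied with a bump function that is positive on the annulus.
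- **$\Pr[I>0]>0$.** Almost surely, the infimum becomes positive after adding to $W$ a large integer multiple of one of countably many nonnegative bumps supported away from zero. Some fixed choice works with positive probability. The Cameron–Martin theorem transfers this to $W$.

Hence $r_n^{-\nu}Y^{b_n+\psi_n}(r_n\cdot)$ converges in law to $W_H$, the field $W$ conditioned on $I>0$.

Let $d_R$ be the bounded-Lipschitz distance between laws of continuous functions on $\{|x|\le R\}$. It is a complete metric. The hypothesis of (6) holds for $\psi_n$, with $B=C$ and with $H-C$ in place of $H$. Therefore
$$\limsup_{n\to\infty}d_R\big(r_n^{-\nu}Y^{b_n}(r_n\cdot),W_H\big)\le C_R2^{-\theta H}.$$
By the triangle inequality, $W_H$ is Cauchy in every $d_R$. Its limit $D$ is then the limit along every admissible sequence.

The law of $W_H$ depends only on $d,\nu,c_0,\theta$ and $\chi$. Any two kernels can be treated with the same $\chi$ and the same sufficiently small $\theta$. So the law of $D$ depends only on $d,\nu,c_0$. ∎

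### A.4 Proof of Theorem 2

**Properties of $D$.** Restrict the field of Lemma A.4 to $\mathbb R^d$, where it is nonnegative. Replacing $r_n$ by $cr_n$ preserves admissibility, so $D$ is $\nu$-self-similar.

Lemma A.3 passes to the limit by Skorokhod representation and Fatou's lemma. It gives $\mathbb E\sup_{|x|\le1}D\le C$ and $\Pr[\inf_{1/4<|x|<1}D<t]\le Ct$. Scaling and summing over dyadic annuli prove the statements about $D$ in (ii) and (iii).

**Part (i).** Condition on the profile. Every smooth function on $\mathbb S$ extends to an element of $\mathcal H$.

For two disjoint closed caps, apply the shift principle with a function equal to $1$ on one cap and $0$ on the other. It shows that the maxima of $V$ on the two caps almost surely differ. Using a countable base of caps, we conclude that $\tau$ is unique.

The same argument shows that distinct local maximizers of $Z|_{\mathbb S}$ have distinct values. Each such value is the maximum over a cap in the base, so there are only countably many local maximizers.

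Let $E\subset\mathbb S$ be a null set. A uniformly random rotation of a countable set almost surely misses $E$. By isotropy, $Z|_{\mathbb S}$ almost surely has no local maximizer in $E$. By the Cameron–Martin theorem, the same holds for $Z_y=Z-(y-m)/\sigma$, for each fixed $y\in\mathbb R$. So the set $\mathcal Y$ of levels $y$ for which $Z_y$ has a local maximizer in $E$ is almost surely null.

Suppose $m+\sigma(Z+c)$ attains its maximum value $y$ at a point of $E$. Then $y\in\mathcal Y$ and $c=-\max Z_y$. The map $y\mapsto\max Z_y$ is Lipschitz, so these values of $c$ form a null set. The shift principle gives $\Pr[\tau\in E]=0$.

**Reduction to an obstacle.** Let $\mathcal N_h$ be a maximal $h$-separated subset of $\mathbb S$, and let $\tau_h$ maximize $V$ on it. Then $\tau_h\to\tau$ almost surely as $h\to0$. For $z\in\mathcal N_h$ and $x\in\mathbb S-z$, write
$$\frac{V(z)-V(z+x)}{\sigma(z+x)}=Y_z(x)+b_z(x),\tag{7}$$
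where
$$Y_z(x)=\mathbb E[Z(z+x)\mid J_z]-Z(z+x),\qquad b_z(x)=\frac{V(z)-m(z+x)}{\sigma(z+x)}-\mathbb E[Z(z+x)\mid J_z].$$
The function $b_z$ is determined by $J_z$ and the profile. The field $Y_z$ is a copy of $Y$ independent of both.

Let $\mathcal F_h$ be generated by $\tau_h$, $J_{\tau_h}$ and the profile. By (7), the conditional law of $Y_{\tau_h}$ given $\mathcal F_h$ is that of $Y^b$, with $b=b_{\tau_h}$ and $G=(\mathcal N_h-\tau_h)\setminus\{0\}$.

We now bound $b$. Put $\nu'=\nu-\theta/2>\ell$. Let $A$ be one plus the Hölder norm $\|Z\|_{C^{\nu'}}$ on the closed unit ball. By Kolmogorov's criterion, $A$ has all moments. By (1), (A2) and Taylor's theorem,
$$|b_z(x)|\le CA|x|^\beta+C\ell\,|\nabla_{\mathbb S}V(z)||x|.$$

Suppose $\ell=1$. The gradient of $V$ vanishes at $\tau$, so $V(\tau)-V(\tau_h)\le CAh^{\nu'}$. Moving a distance $h$ from $\tau_h$ along the gradient cannot give a value above $V(\tau)$. Hence $|\nabla_{\mathbb S}V(\tau_h)|\le CAh^{\nu'-1}$. On $G$ we have $|x|\ge h$, so the gradient term there is at most $CAh^{\theta/2}|x|^{\nu-\theta}$.

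In both cases, it follows that for $r\le2$ and $h\le\min(r^4,1)$,
$$|b|_r\le CAr^\theta,\qquad\sup_{x\in\mathbb S-\tau_h,\ |x|\le Rr}|b(x)|\le C_RAr^{\nu+\theta}.\tag{8}$$

**Part (ii).** We have
$$U(\tau_h)-U(v)\le\Big(\sup_{y\le V(\tau_h)}\Psi'(y)\Big)\big(V(\tau_h)-V(v)\big)_+.$$
The first factor is $\mathcal F_h$-measurable. By (7), (8) and Lemma A.3(a), the supremum of the second factor over $|v-\tau_h|\le r$ has conditional $L^2$ norm at most $CAr^\nu$. Choose $1<q'<\min(q,2)$ and apply Hölder's inequality with (A3). Then let $h\to0$, using Fatou's lemma.

**Part (iii).** Lemma A.3(b), (7), (8) and Fatou's lemma give, for $r'\le2$,
$$\Pr\big[V(\tau)-V(v)<t\text{ for some $v$ with }r'/4<|v-\tau|<r'\big]\le Ct(r')^{-\nu}.$$
Sum over the values $r'\in\{2,1,\frac12,\dots\}$ that exceed $r/2$. The antipode of $\tau$ is covered by continuity.

**Part (iv).** Define $T_h$ and $\Lambda_h$ from $\tau_h$ in the same way as $T$ and $\Lambda$. Put
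$$\Xi_{r,h}(x)=\frac{U(\tau_h)-U(\phi(T_h+rx))}{\Lambda_hr^\nu}.$$
Let $\mathcal O_h$ be an orthogonal map of $\mathbb R^{d+1}$ extending $d\phi(T_h)/\jmath(T_h)$.

Consider any sequence with $r\to0$ and $h\le r^4$. By (8), the sequence $(r\jmath(T_h),\ \mathcal O_h^{-1}G,\ b\circ\mathcal O_h)$ is almost surely admissible. Also, uniformly on $|x|\le R$,
$$\phi(T_h+rx)-\tau_h=r\jmath(T_h)\,\mathcal O_h(x+o(1)).$$
Combine isotropy and Lemma A.4 with (7), (8) and the continuity of $\sigma$ and $\Psi'$. They show that the conditional law of $\Xi_{r,h}$ given $\mathcal F_h$ almost surely converges to the law of $D$ on $|x|\le R$.

Measure the distance between these laws by optimal transport with cost $1\wedge\sup_{|x|\le R}|\cdot|$. Let $\varepsilon(r)$ be the supremum over $h\le r^4$ of the expected distance. Since the sequence above was arbitrary, bounded convergence gives $\varepsilon(r)\to0$.

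Optimal couplings can be chosen measurably in their marginals [14, Corollary 5.22]. Using them conditionally on $\mathcal F_h$, we obtain a copy of $D$, independent of $(T_h,\Lambda_h)$, with
$$\mathbb E\Big[1\wedge\sup_{|x|\le R}|\Xi_{r,h}-D|\Big]\le\varepsilon(r).$$
Fix $r$ and take a subsequential weak limit of $(U,T_h,\Lambda_h,D)$ as $h\to0$. The first three coordinates converge almost surely to $(U,T,\Lambda)$. The independence and the last inequality both pass to the limit. ∎

### A.5 Proof of Theorem 1

The statement about $S_{n,n}$ follows from linearity of expectation. For the rest, put $r=(k/n)^{1/d}$, which tends to zero.

**A local form of the loss.** For a measure $\mu$ and a function $u\ge0$, define
$$\rho_M(\mu,u)=\int_0^M(1-\mu\{u\le t\})_+\,dt,\qquad\rho=\rho_\infty.$$
If $\mu=\frac1k\sum_{v\in S}\delta_v$, then $\rho(\mu,u)$ is the average of the $k$ smallest values of $u$ on $S$. Thus $L_k(S)=\mathbb E\rho(\mu,\Delta)$. The functional $\rho_M$ is at most $M$, is nonincreasing in $\mu$, and is $1$-Lipschitz in $u$ for the supremum norm.

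For a measure $\mu$ on $\mathbb R^d$, let $F_M(\mu)=\mathbb E\rho_M(\mu,D)$. By Theorem 2(iii),
$$|F_M(\mu)-F_M(\mu')|\le CM^2R^{-\nu}\quad\text{if $\mu=\mu'$ on }\{|x|\le R\}.\tag{9}$$

For a measure $\mu$ on $\mathbb S$, let $\mu^y$ be its image under $v\mapsto(\phi^{-1}(v)-y)/r$, discarding the pole. The measure $\mathbb E[\Lambda;T\in dy]$ has the integrable density $\tilde w=(w\circ\phi)\jmath^{d+\nu}$. We claim that for fixed $M$, uniformly over finite measures $\mu$,
$$\mathbb E\Big[\Lambda\,\rho_M\Big(\mu,\frac\Delta{\Lambda r^\nu}\Big)\Big]=\int\tilde w(y)F_M(\mu^y)\,dy+o(1).\tag{10}$$

To prove this, note that for small $r$, points outside $\phi(\{|y-T|\le Rr\})$ lie at distance at least $\jmath(T)Rr/2$ from $\tau$. Moreover, $V(\tau)-V(v)>tr^\nu$ implies
$$\Delta(v)\ge\Psi(V(\tau))-\Psi(V(\tau)-tr^\nu)\ge(c-o(1))\Lambda tr^\nu.$$
Take $t=2M/c$ and apply Theorem 2(iii). Outside the rescaled ball of radius $R$, both $\Delta/(\Lambda r^\nu)$ and $D$ exceed $M$, with probability tending to $1$ as $r\to0$ and then $R\to\infty$.

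On that event, the coupling of Theorem 2(iv) bounds $|\rho_M(\mu,\Delta/(\Lambda r^\nu))-\rho_M(\mu^T,D)|$ by a variable that does not depend on $\mu$ and tends to zero in probability. Both terms are at most $M$, and $\Lambda$ is integrable. Since $D$ is independent of $(T,\Lambda)$, (10) follows.

**The constant.** Define
$$Q_k=\inf_\Pi\mathbb E\rho(\Pi/k,D).$$
The infimum is over stationary point processes $\Pi$ on $\mathbb R^d$ that are independent of $D$ and have intensity at most $k$. Multiple points are allowed. By self-similarity, the infimum for intensity at most $k\lambda$ is $Q_k\lambda^{-\nu/d}$.

A randomly shifted unit lattice, with each point repeated $k$ times, gives $Q_k\le\mathbb E\sup_{|x|\le\sqrt d}D\le C$.

For a lower bound, take a centered ball of volume $1/4$. Choose $t>0$ such that $D>t$ outside the ball with probability at least $3/4$. Then $\mathbb E(1-\Pi\{D\le t\}/k)_+\ge1/2$, so $Q_k\ge t/2$.

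We also need a truncated bound. Let $\Pi$ have intensity at most $k\lambda$, and let $\delta>0$. Add to $\Pi$ an independently shifted lattice of intensity $\delta$, with each point repeated $k$ times. The integrand defining $\rho$ then vanishes above $B_\delta=\sup_{|x|\le\sqrt d\,\delta^{-1/d}}D$. Hence
$$\mathbb EF_M(\Pi/k)\ge Q_k(\lambda+\delta)^{-\nu/d}-\mathbb E(B_\delta-M)_+.\tag{11}$$

**Part (iii).** Pull the representations and their limit back to $\mathbb R^d$ by $\phi$, and call them $\pi_n$ and $\pi$. The absolutely continuous part of $\pi$ has density $\tilde a=(a\circ\phi)\jmath^d$. Choose nested dyadic grids whose faces are $\pi$-null, and fix one of them. Let $\mu=\frac1k\sum_{v\in S_n}\delta_v$.

For a cube $I$ of the grid, extend the points of $S_n$ in $I$ periodically. View them from a uniform point $y\in I$ and rescale by $1/r$. This gives a stationary process $\Pi$ of intensity $k\pi_n(I)/|I|$.

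Unless $y$ is within $r^{1/2}$ of $\partial I$, the measures $\Pi/k$ and $\mu^y$ agree on the ball of radius $r^{-1/2}$. By (9) and (11),
$$\frac1{|I|}\int_IF_M(\mu^y)\,dy\ge Q_k\Big(\frac{\pi(I)}{|I|}+\delta\Big)^{-\nu/d}-\mathbb E(B_\delta-M)_+-o(1).$$

Let $\bar w$ and $\bar a$ be the step functions equal on each cube $I$ to $|I|^{-1}\int_I\tilde w$ and $\pi(I)/|I|$. Using (10), $Q_k\ge c$ and Fatou's lemma over the cubes, we get
$$\liminf_{n\to\infty}\frac{L_k(S_n)}{Q_kr^\nu}\ge\int\tilde w(\bar a+\delta)^{-\nu/d}-C\,\mathbb E(B_\delta-M)_+-CM\|\tilde w-\bar w\|_1.$$
As the grid is refined, $\bar w\to\tilde w$ in $L^1$ and $\bar a\to\tilde a$ almost everywhere. After this limit, let $M\to\infty$ and then $\delta\to0$. The right side becomes
$$\int_{\tilde w>0}\tilde w\,\tilde a^{-\nu/d}=\int_{w>0}w\,a^{-\nu/d}.$$

**The matching upper bound.** Let $a_*=\tilde w^\gamma/\int\tilde w^\gamma$. Since $(d+\nu)\gamma=d$, this is the pullback of the density $w^\gamma/\int w^\gamma$, and
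$$\int_{\tilde w>0}\tilde w\,a_*^{-\nu/d}=\Big(\int w^\gamma\Big)^{1/\gamma}.$$
Fix $M$ and $\delta\in(0,\frac12)$. Partition $\mathbb R^d$ into cubes $I$ of side $\sqrt r$. Put $a_I=\int_Ia_*$ and $\lambda_I=(1-2\delta)a_I/|I|$.

For each cube with $a_I>0$, independently take a stationary process $\Pi_I$ of intensity at most $k\lambda_I$ with
$$\mathbb E\rho(\Pi_I/k,D)\le(1+\delta)Q_k\lambda_I^{-\nu/d}.$$
Shrink it by the factor $r$ and keep its points in $I$. Their expected number is at most $(1-2\delta)na_I$.

Let $H=(\max_Ia_I)^{-1/2}$, which tends to infinity. Empty every cube that holds more than $Hna_I$ points. By Markov's inequality, each cube is emptied with probability at most $1/H$.

The total count now has variance at most $\sum_IHn^2a_I^2\le n^2/H$. So it exceeds $(1-\delta)n$ with probability $o(1)$, and in that case we discard all points. Map the remaining points to $\mathbb S$, and let $\mu$ give each of them mass $1/k$.

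For $y\in I$ farther than $r^{3/4}$ from $\partial I$, stationarity and (9) give, uniformly,
$$\mathbb EF_M(\mu^y)\le\min\{M,\ (1+\delta)Q_k\lambda_I^{-\nu/d}\}+o(1).$$
The excluded points occupy a fraction $O(r^{1/4})$ of each cube, so their $\tilde w$-measure tends to zero. For almost every $y$, the value $\lambda_I$ on the cube containing $y$ tends to $(1-2\delta)a_*(y)$. Apply dominated convergence and choose a realization no worse than the mean. It satisfies
$$\frac1{Q_k}\int\tilde w(y)F_M(\mu^y)\,dy\le(1+\delta)(1-2\delta)^{-\nu/d}\Big(\int w^\gamma\Big)^{1/\gamma}+o(1).$$

Add $\lfloor\delta n/k\rfloor$ points that come within $C\delta^{-1/d}r$ of every point of $\mathbb S$, each repeated $k$ times. Fill any remaining positions arbitrarily, and call the resulting set $S$. With $B'_r=r^{-\nu}\sup_{|v-\tau|\le C\delta^{-1/d}r}\Delta(v)$, (10) gives
$$r^{-\nu}L_k(S)\le\int\tilde w(y)F_M(\mu^y)\,dy+\mathbb E(B'_r-M\Lambda)_++o(1).\tag{12}$$
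By Theorem 2(ii), $B'_r$ is bounded in $L^{q'}$. Since $\Lambda>0$ almost surely, the middle term tends to zero as $M\to\infty$, uniformly in $r$. Letting $M\to\infty$ and then $\delta\to0$ yields
$$\limsup_{n\to\infty}\frac{L_k(S_{n,k})}{Q_kr^\nu}\le\Big(\int w^\gamma\Big)^{1/\gamma}.$$

**Parts (i) and (ii).** Every sequence of representations has a weakly convergent subsequence, and the proof of (iii) applies along it. Let $a$ be the density of the absolutely continuous part of the limit, so that $\int a\le1$. For optimal or asymptotically optimal sets, (iii) and the upper bound give $\int_{w>0}wa^{-\nu/d}\le(\int w^\gamma)^{1/\gamma}$. On the other hand, $\gamma\nu/d=1-\gamma$, so Hölder's inequality gives
$$\int w^\gamma\le\Big(\int_{w>0}wa^{-\nu/d}\Big)^\gamma\Big(\int_{w>0}a\Big)^{1-\gamma}.$$
Equality must therefore hold throughout. This proves (i). It also forces $\int_{w>0}a=1$ and $a\propto w^\gamma$, which identifies every subsequential limit and proves (ii). ∎

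### A.6 Proofs of the corollaries and of Proposition 1

**Corollary 1.** In the additive model, $w=\sigma p$. Apply Theorem 1, taking $a=p$ in part (iii). Equality in Hölder's inequality requires $p\propto p^\gamma$, which means that $p$ is constant on $\{p>0\}$. ∎

**Corollary 2.** Put $e_t=\nu_t/d_t$ and $e=\min_te_t$. Conditional on type $t$ being preferred, the optimal loss with $a$ items of that type is nonincreasing in $a$. By Theorem 1(i), it equals $(B_t+o(1))a^{-e_t}$ for some $B_t>0$.

If the shares converge to $(x_t)$ along a subsequence, then $n^e$ times the total loss has lower limit at least
$$\sum_{t:\,e_t=e}p_tB_tx_t^{-e}.$$
Over the simplex, this is uniquely minimized by taking $x_t\propto(p_tB_t)^{1/(1+e)}$ when $e_t=e$, and $x_t=0$ otherwise. The minimum is attained asymptotically by giving each type with $e_t>e$ about $n^{1-\delta}$ items, for a small $\delta>0$. This proves (ii).

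In (i), all the $B_t$ and all the $e_t$ coincide, and $1/(1+e)=d/(d+\nu)$. ∎

**Proposition 1.** Let $Q_\infty=\mathbb E\rho(\mathrm{Leb},D)$. Since $(1-x)_+$ is convex and nonincreasing, Jensen's inequality gives $Q_\infty\le Q_k$ for every $k$.

Let $\mu$ give mass $1/k$ to each sampled item. Fix a Lebesgue point $y$ of $a_*$ with $a_*(y)>0$. For a bounded Borel set $E$, the mean of $\mu^y(E)$ tends to $(1-\delta)a_*(y)|E|$, and its variance is $O(1/k)$. The sets $\{D\le t\}$ are almost surely bounded by Theorem 2(iii). Therefore
$$\mathbb EF_M(\mu^y)\to F_M\big((1-\delta)a_*(y)\,\mathrm{Leb}\big)\le Q_\infty\big((1-\delta)a_*(y)\big)^{-\nu/d}.$$
Choose the remaining items as in the construction leading to (12). Take expectations in (12), apply dominated convergence, and let $M\to\infty$. Comparing with Theorem 1(i) completes the proof. ∎
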